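# Trading search for examples in local search learning algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learning algorithm based on local search moves on a graph of hypotheses, guided by their training errors. We ask how many examples it needs to reach a hypothesis that no neighbor beats by more than $\epsilon$ in *generalization* error. The answer depends on the degree $d$ of the graph and on the number $N$ of hypotheses evaluated, and it decreases as $N$ grows. For $(d/\epsilon)^9\le N\le\exp(\min(\sqrt d,1/\epsilon))$ we show that it is
$$\Theta\left(\frac{(\ln d)^{3/2}}{\epsilon^{5/2}\sqrt{\ln N}}\right),$$
and for $N\ge d^{1/\epsilon}$ it is $\Theta(\epsilon^{-2}\ln d)$. We first give an algorithm that attains these rates and bounds its own error. We then prove a matching, unconditional lower bound for every algorithm that sees the data only through the training errors of the nodes.

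## 1 INTRODUCTION

Freund [9] studied learning algorithms that search a graph of hypotheses and never touch the training set directly. They only ask an oracle for the training errors of nodes. His algorithm **Beam** keeps a pool of promising nodes, and its self bounding version **InOut** uses a larger pool to compute a bound on the generalization error of the result.

Such a bound does not say whether the search has finished its job. The purpose of local search is to reach a point where no local change helps, and a change can help on the distribution while appearing useless on the sample. How many examples are needed to reach a local minimum of the generalization error? And does a larger pool raise this number or lower it?

There are two easy bounds. Comparing one node with its $d$ neighbors to accuracy $\epsilon$ takes about $\epsilon^{-2}\ln d$ examples. Steepest descent, stopped when its gain falls below $\epsilon/2$, stays inside a ball of $d^{O(1/\epsilon)}$ nodes, so $O(\epsilon^{-3}\ln d)$ examples suffice by uniform convergence. Bounds of the second kind get worse as more nodes come within reach, which agrees with the observation that extensive search can overfit [19].

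We show that for the best algorithm the dependence goes the other way, and we determine it up to constant factors. An algorithm that evaluates exponentially many nodes needs no more examples than are required to examine one neighborhood, however large the graph is. An algorithm that evaluates polynomially many needs about $\epsilon^{-1/2}$ times more. Between these extremes the sample size falls as $1/\sqrt{\ln N}$.

The reason is that overfitting accumulates with the number of times the algorithm commits to a choice. A larger pool lets it descend the same distance with fewer commitments, and suitably randomized choices cost no more in a large pool than in a small one. The first part of the paper turns this into an algorithm. The second and main part shows that no other use of $N$ evaluations does better.

### 1.1 RELATION TO OTHER WORK

Freund [9] and Langford and Blum [15] bound the error of the hypothesis that a given search returns. Greiner's PALO [10] finds an approximate local optimum of the expected performance by drawing fresh examples as it climbs. Jin et al. [14] find local minima of a smooth population risk from queries to a uniformly close function. Their bounds depend on the dimension of the whole space.

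The closest upper bounds come from adaptive data analysis [7, 3]. The Ladder of Blum and Hardt [4] tracks the best of a sequence of hypotheses with $\tilde O(\epsilon^{-3})$ examples, and Hardt's randomized version [13] needs $\tilde O(\epsilon^{-5/2})$. For polynomial $N$, our upper bound is what that technique gives for hill climbing, up to logarithmic factors. The decrease with $N$ is new, to our knowledge.

The tools of our upper bound are known. We use the exponential mechanism [17], applied to local search by Gupta et al. [12], with a distance penalty as in Ekeland's principle [8]. The analysis uses the monitor argument of Bassily et al. [3] and a divergence bound of Cesar and Rogers [5].

Lower bounds of order $\sqrt k/\epsilon^2$ for $k$ adaptive queries are known in a Gaussian model [20] and for mechanisms that must also be accurate on the sample [18]; see also [16]. Hardt [13] proves a leaderboard lower bound for algorithms whose answers stay very close to the training errors. Some restriction is necessary for large $k$, because a recent mechanism of Lyu needs only $\tilde O(\sqrt k/\epsilon+\epsilon^{-4})$ examples (we rely on the account in [6]; see also [11]).

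In these lower bounds an adversary chooses the queries in response to the algorithm. Here the graph is fixed, and the algorithm chooses the queries. It may backtrack, or explore many branches to measure its own bias. Our upper bound shows that with enough evaluations it does escape. We borrow the hidden descending path of Aldous [1] and the shifted majority attack of [4, 13]. The main new ingredients are a path whose visibility depends linearly on the data, and a prior under which even the complete table of training errors conceals the direction of the bias.

## 2 UPPER BOUNDS FOR LOCAL SEARCH

A *search problem* consists of a finite undirected graph $G$ of maximum degree at most $d\ge2$, an initial node $h_0$, a binary hypothesis at each node, and a distribution $\mathcal D$ over labeled examples. We write $\mathrm{err}(h)$ for the error of $h$ under $\mathcal D$, and $\widehat{\mathrm{err}}(h)$ for its error on a training set $S\sim\mathcal D^m$.

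An *encapsulated search algorithm* knows everything except $\mathcal D$ and $S$. Its only access to them is to query a node $h$ and receive $\widehat{\mathrm{err}}(h)$. The same $S$ is used for all queries. **Beam** and **InOut** are of this type. We also allow randomization, unlimited computation, and queries to arbitrary nodes.

**Definition 1** *A node $h$ is an $\epsilon$-local minimum if $\mathrm{err}(h)\le\mathrm{err}(h')+\epsilon$ for all neighbors $h'$ of $h$. We denote by $m(\epsilon,d,N)$ the least $m$ for which some encapsulated search algorithm, making at most $N$ queries, outputs an $\epsilon$-local minimum with probability at least $0.99$ on every search problem of degree at most $d$.*

Throughout, $c$ and $C$ denote positive absolute constants whose values may change. Our main result is the following.

**Theorem 2** *For all sufficiently small $\epsilon$:*

1. *If $(d/\epsilon)^9\le N\le\exp(\min(\sqrt d,1/\epsilon))$, then*
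$$m(\epsilon,d,N)=\Theta\left(\frac{\ln d}{\epsilon^2}\sqrt{\frac{\ln d}{\epsilon\ln N}}\right).$$
2. *If $N\ge d^{1/\epsilon}$, then $m(\epsilon,d,N)=\Theta(\epsilon^{-2}\ln d)$.*

The upper bounds are attained by the algorithm **Leap** of Figure 1.

---

**Input:** $G$, $h_0$, an accuracy $\epsilon\le1$, a reliability $\delta\le1/2$, and an integer $\ell\ge1$.

1. Set $\eta=\epsilon/4$, $\;k=\lfloor2/(\eta\ell)\rfloor+1$, and $\beta=(6/\eta)\ln(d/\delta)$.
2. For $j=1,\dots,k$:
   - (a) Let the pool be all nodes within distance $2\ell$ of $h_{j-1}$. Query them.
   - (b) Draw $h_j$ from the pool with probability proportional to
   $$w(h)=\exp\big(-\beta\,[\,\widehat{\mathrm{err}}(h)+\eta\,\mathrm{dist}(h_{j-1},h)\,]\big).$$
   - (c) Leave the loop with probability $\pi(h_j)=\min(1,d^{\,\ell-\mathrm{dist}(h_{j-1},h_j)})$.

**Output:** the last node drawn, $h^*$, and the error bound $\widehat{\mathrm{err}}(h^*)+\eta$.

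Figure 1: the algorithm **Leap**.

---

**Theorem 3** *Suppose that $d^\ell\ge8k/\delta$ and*
$$m\ge\frac{C\ln(d/\delta)}{\epsilon^2}\sqrt{\Big(1+\frac1{\epsilon\ell}\Big)\ln\frac1\delta}\;.\tag{1}$$
*Then **Leap** makes at most $2kd^{2\ell}$ queries. With probability at least $1-\delta$, its output is an $\epsilon$-local minimum and its error bound is correct.*

The proof has two parts. The first concerns only the training errors.

**Lemma 4** *If $d^\ell\ge8k/\delta$, then for every $S$, with probability at least $1-\delta/2$, all neighbors $h'$ of $h^*$ satisfy $\widehat{\mathrm{err}}(h^*)\le\widehat{\mathrm{err}}(h')+2\eta$.*

**Proof:** Let $\omega=e^{-\beta\eta}=(\delta/d)^6$. A pool has at most $2d^{2\ell}$ nodes.

An iteration that does not stop has moved a distance greater than $\ell$. A node at such a distance that fails to lower the training error by $\eta\ell/2$ has weight at most $\omega^{\ell/2}w(h_{j-1})$. The probability of drawing such a node is at most $2d^{2\ell}\omega^{\ell/2}\le d^{-\ell}$. If none is ever drawn, the algorithm stops in step (c), because $k\eta\ell/2>1$. The probability that a given iteration stops at distance exactly $2\ell$ is also at most $d^{-\ell}$. Over all iterations, these two exceptions have probability at most $2kd^{-\ell}\le\delta/4$.

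Now let $h$ be a node at distance less than $2\ell$ which has a neighbor $h'$ with $\widehat{\mathrm{err}}(h')<\widehat{\mathrm{err}}(h)-2\eta$. Then $h'$ is in the pool, $w(h)\le\omega\,w(h')$, and $\pi(h)\le d\,\pi(h')$. Each $h'$ arises in this way from at most $d$ nodes. So, given the past, the probability of stopping at such an $h$ in this iteration is at most $d^2\omega$ times the probability of stopping in this iteration. The sum over iterations is at most $d^2\omega\le\delta/4$. ■

**Lemma 5** *Under Equation (1), with probability at least $1-\delta/2$, we have $|\mathrm{err}(h)-\widehat{\mathrm{err}}(h)|\le\eta$ for $h^*$ and all its neighbors.*

**Proof:** Suppose not. Run **Leap** on $T=\lceil2/\delta\rceil$ independent training sets $S_1,\dots,S_T$. A *candidate* is a pair $(t,f)$, where $f$ or $1-f$ is the mistake indicator of the $t$th output or of one of its neighbors. Its *gap* is the average of $f$ over $S_t$ minus $\mathbf E_{\mathcal D}f$. Draw one candidate with probability proportional to $\exp(\beta\cdot\mathrm{gap})$.

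The largest gap is nonnegative, and it exceeds $\eta$ with probability at least $1-1/e$. In expectation, the gap drawn falls short of the largest by at most $\ln(2T(d+1))/\beta\le\eta/2$. Hence the expected gap drawn exceeds $\eta/10$.

We now bound the same expectation from above. Fix the training sets, and let $P$ and $P'$ be the laws of all the random choices before and after one example is replaced. The replacement affects the conditional laws of at most $k+1$ draws. For each of these, the log likelihood ratio lies in an interval of length $2\beta/m$. Its cumulant generating function under the second law vanishes at $0$ and $1$, and has second derivative at most $\beta^2/m^2$. At any $\alpha>1$ it is therefore at most $\alpha(\alpha-1)\beta^2/(2m^2)$. Multiplying over the draws gives
$$\mathbf E_{P'}(P/P')^\alpha\le e^{\alpha(\alpha-1)\rho},\qquad\rho=\frac{(k+1)\beta^2}{2m^2}.$$
By Hölder's inequality, $\mathbf E_P\phi\le e^{\alpha\rho}(\mathbf E_{P'}\phi)^{1-1/\alpha}$ whenever $0\le\phi\le1$.

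Let $z$ be the $i$th example of $S_t$, and replace it by a fresh one. Let $\phi=f(z)$ if the candidate drawn is $(t,f)$, and $\phi=0$ if it comes from another run. After the replacement, $z$ is independent of all the choices. Thus $\mathbf E_{P'}\phi$, averaged over the examples, equals
$$p_t=\mathbf E\big[\mathbf 1\{\text{run }t\text{ is drawn}\}\,\mathbf E_{\mathcal D}f\big].$$
Put $p=\sum_tp_t\le1$. Apply Jensen's inequality, average over $i$ and sum over $t$. The expected training average of the candidate drawn is then at most
$$e^{\alpha\rho}\sum_tp_t^{1-1/\alpha}\le e^{\alpha\rho}T^{1/\alpha}p^{1-1/\alpha}\le e^{\alpha\rho}T^{1/\alpha}(p+1/\alpha).$$
Take $\alpha=100\ln T/\eta$. Equation (1) gives $\alpha\rho\le\eta/100$. The expected gap is therefore at most $e^{\eta/50}(1+\eta/100)-1<\eta/10$, a contradiction. ■

**Proof of Theorem 3:** There are at most $k$ pools. When the conclusions of both lemmas hold, the error bound is correct, and $\mathrm{err}(h^*)\le\mathrm{err}(h')+4\eta$ for every neighbor $h'$. ■

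### 2.1 DISCUSSION

Given $N\ge(d/\epsilon)^9$, take $\delta=0.01$ and $\ell=\lfloor\ln N/(3\ln d)\rfloor$. For small $\epsilon$ we have $d^\ell\ge\epsilon^{-3}\ge800k$ and $2kd^{2\ell}\le N$. Hence
$$m(\epsilon,d,N)\le\frac{C\ln d}{\epsilon^2}\sqrt{1+\frac{\ln d}{\epsilon\ln N}}\;,\tag{2}$$
which gives both upper bounds of Theorem 2.

In the other direction, agnostic learning of a class of VC dimension $V\ge1$, to excess error $\epsilon$ with probability $0.99$, requires $\Omega(V/\epsilon^2)$ examples [2, Theorem 5.2]. Place a class of at most $d$ hypotheses with $V=\lfloor\log_2d\rfloor$ on a clique. This shows that, for an absolute constant $c_0>0$ and every $N$,
$$m(\epsilon,d,N)\ge c_0\,\epsilon^{-2}\ln d.\tag{3}$$
Part 2 of Theorem 2 follows.

Note that $\beta$ does not depend on $\ell$. The distance penalty pays for the growth of the pool, so a long move is as insensitive to one example as a short move is. What remains is the factor $\sqrt k$ for making $k$ moves. We now show that this factor is unavoidable.

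## 3 LOWER BOUNDS FOR LOCAL SEARCH

Together with Equations (2) and (3), the following theorem completes the proof of Theorem 2.

**Theorem 6** *There is a constant $c_1\in(0,1]$ with the following property. Suppose that $d/\epsilon\le N\le\exp(\min(\sqrt d,1/\epsilon))$ and*
$$c_0\frac{\ln d}{\epsilon^2}\le m\le c_1\frac{\ln d}{\epsilon^2}\sqrt{\frac{\ln d}{\epsilon\ln N}}\;.$$
*Then there are a graph of hypotheses of degree at most $d$ and a prior over distributions, under which every encapsulated search algorithm with $N$ queries finds an $\epsilon$-local minimum with probability at most $1/2+o(1)$.*

Here and below, $o(\cdot)$ refers to $\epsilon\to0$, uniformly in the other parameters.

The graph has $k$ levels. At each level the algorithm chooses a sign vector and must then cross a maze. The way through is visible only if the sign vector is well correlated with the training set. After the last level there are two nodes, whose difference in error aggregates these $k$ correlations. Only one of them is a local minimum, and the training errors do not reveal which.

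Fix a large absolute constant $A$, and set
$$\ell=\Big\lceil\frac{A\ln N}{\ln d}\Big\rceil,\quad r=\Big\lfloor\frac{\log_2d}2\Big\rfloor,\quad n=r\ell,\quad\gamma=4\epsilon,\quad u=\gamma\ell,\quad L=320u.$$
Let $k$ be the largest odd integer not exceeding $1/L$. The assumptions give $d\ge\ln^2(1/\epsilon)$, so $d\to\infty$. For small $\epsilon$ they also give
$$\ell=o(\sqrt d),\qquad\frac A2\ln N\le n\le\frac{2A}\epsilon,\qquad k\le\frac1\epsilon,\qquad m\le\epsilon^{-4},\qquad mu^2\ge16c_0An\ge n.\tag{4}$$
Finally,
$$\frac1L\ge\frac{\ln d}{2560A\,\epsilon\ln N}=\Omega\big(\ln(1/\epsilon)\big).\tag{5}$$
The last step is immediate if $\ln N\le\epsilon^{-1/2}$. Otherwise it follows from $d\ge1/\epsilon$ and $\epsilon\ln N\le1$. In particular $L=o(1)$, and $e^{-c/L^2}$ is smaller than any fixed power of $\epsilon$.

### 3.1 A PRIOR THAT CONCEALS THE BIAS

A *cell* is a pair $(i,\sigma)\in\{1,\dots,n\}\times\{\pm1\}$. A *token* $z$ is a cell together with a bit which says whether it is *marked*. Let $e(z)\in\mathbb R^n$ be $\sigma$ times the $i$th unit vector. Let $b(z)=e(z)$ if $z$ is marked, and $b(z)=0$ otherwise.

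For a distribution $p$ on tokens, put $g=\mathbf E_p\,e(z)$. For a sample of $m$ tokens, let $\hat g$ be the average of $e(z)$, let $K$ be the vector of cell counts, and let $B$ be the sequence of the $m$ vectors $b(z)$.

The next lemma provides a prior under which the true mean of $b$ always points against $g$, while the sample looks the same if $b$ is negated.

**Lemma 7** *There are a number $\kappa\ge n/(8mL^2)$ and a prior over $p$ such that, when $p$ is drawn from the prior and $m$ tokens are drawn independently from $p$:*

1. *$\mathbf E_p\,b(z)=-\kappa g$ always.*
2. *With probability $1-o(\epsilon)$, both $\|g\|_1$ and $\|\hat g\|_1$ lie in $[L,2L]$, and $\|g-\hat g\|_1\le L/10$.*
3. *The laws of $(K,B)$ and $(K,-B)$ are at total variation distance $o(\epsilon)$.*

**Proof:** Put
$$\nu=\frac m{2n},\qquad a=\lceil4\nu^2L^2\rceil,\qquad\lambda=a+\nu,\qquad\kappa=\frac\nu{2a},\qquad\tau=\frac\kappa{1+\kappa}.$$
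By Equation (4), $\nu L^2\ge5\cdot10^4$. It follows that $\lambda\to\infty$, that $n/(8mL^2)\le\kappa\le10^{-5}$, and that $mL/n\le\sqrt\lambda\le1.001\,mL/n$.

Let $U\in(0,1)^{2n}$ be indexed by the cells $\xi$. Give the unmarked token of cell $\xi$ the weight $\lambda U_\xi$, and the marked token the weight $\lambda\tau(1-U_\xi)$. Let $Z(U)$ be the total weight, and obtain $p$ by dividing the weights by $Z(U)$. The prior density of $U$ is proportional to
$$Z(U)^m\prod_\xi(1-U_\xi)^{a-1}.$$
The $i$th coordinates of $g$ and of $\mathbf E_p\,b(z)$ are $\lambda(U_{i,+}-U_{i,-})/Z(U)$ multiplied by $1-\tau$ and by $-\tau$ respectively. This proves claim 1.

Let $M_\xi$ be the number of marked tokens of the sample in cell $\xi$. The factor $Z(U)^m$ cancels the normalization of the likelihood. So on the set where $\sum_\xi K_\xi=m$ and $0\le M_\xi\le K_\xi$, the probability of $(K,M)$ is proportional to
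$$\prod_\xi\frac{\lambda^{K_\xi}\tau^{M_\xi}}{(K_\xi-M_\xi)!\,M_\xi!}\int_0^1t^{K_\xi-M_\xi}(1-t)^{a+M_\xi-1}dt
=\prod_\xi\frac{\lambda^{K_\xi}}{(a+K_\xi)!}\cdot\frac{(a+M_\xi-1)!\,\tau^{M_\xi}}{M_\xi!}.$$
The right side is a function of $K$ times a function of $M$.

To interpret it, let $Q_0$ be the law under which all $4n$ variables are independent, $K_\xi+a$ is Poisson with mean $\lambda$, and $M_\xi$ is a sum of $a$ independent geometric variables on $\{0,1,\dots\}$ with mean $\kappa$. Let $Q$ be $Q_0$ conditioned on $\sum_\xi K_\xi=m$. The actual law of $(K,M)$ is $Q$ conditioned on the event $F=\{M_\xi\le K_\xi\text{ for all }\xi\}$.

The first conditioning asks a Poisson variable to equal its mean, the integer $2n\lambda\le m^2$. By Stirling's formula this has probability at least $1/(3m)\ge\epsilon^4/3$. Under $Q_0$, the means of $K_\xi$ and $M_\xi$ are $\nu$ and $\nu/2$, and Chernoff bounds give
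$$Q_0(K_\xi<3\nu/4)\le e^{-\nu^2/(32\lambda)}\le e^{-c/L^2},\qquad Q_0(M_\xi>3\nu/4)\le e^{-c\nu}\le e^{-c/L^2}.$$
By Equations (4) and (5), $Q(F)=1-o(\epsilon)$. In particular, the actual probability of any event concerning $(K,M)$ is at most $4\epsilon^{-4}$ times its probability under $Q_0$.

The law $Q$ is unchanged if we exchange $M_{i,+}$ with $M_{i,-}$ for all $i$ and leave $K$ alone. The actual law therefore changes by at most $2(1-Q(F))$ in total variation. Given $(K,M)$, the sequence $B$ is a uniformly random ordering of a multiset determined by $M$, and the exchange negates this multiset. This proves claim 3.

Under $Q_0$, each $m\hat g_i=K_{i,+}-K_{i,-}$ is a difference of two independent Poisson variables. The $n$ variables $|m\hat g_i|/\sqrt\lambda$ are independent and have uniformly subexponential tails. Their common mean tends to $2/\sqrt\pi=1.128\ldots$. By Bernstein's inequality, $\|\hat g\|_1\in[1.1L,1.2L]$ except with $Q_0$-probability $2e^{-cn}$, where $c$ does not depend on $A$. The actual probability of the exception is at most $8\epsilon^{cA/2-4}$, which is $o(\epsilon)$ for large $A$.

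Finally, for every $p$, Hoeffding's inequality and a union bound over sign vectors give
$$\mathbf P\big[\|g-\hat g\|_1>L/10\big]\le2^ne^{-mL^2/200}\le e^{-n}=o(\epsilon).$$
This proves claim 2. ■

### 3.2 THE SEARCH GRAPH

A *block* consists of a *cube* and one *maze* for each vertex of the cube.

- The cube has vertex set $\{\pm1\}^n$. Its coordinates are divided into $\ell$ groups of $r$, and two vertices are adjacent if they differ within one group only.
- The maze of a vertex $x$ consists of two complete $(d-3)$-ary trees of depth $\ell$, the *forward* tree and the *return* tree. Corresponding nodes of the two trees are adjacent, and both roots are adjacent to $x$.

The graph $G$ has one block at level 1, and $h_0$ is its cube vertex $(1,\dots,1)$. Every forward leaf at level $j<k$ is joined to the vertex $(1,\dots,1)$ of its own block at level $j+1$. Every forward leaf at level $k$ forms a triangle with its own *final pair* of nodes $v^{+1},v^{-1}$. A node is *beyond* a forward leaf if it belongs to the block or pair attached to that leaf, or to anything attached after that block.

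Cube vertices have degree at most $\ell\sqrt d+3\le d$, and all other nodes have degree less than $d$. Every node is within distance $k(2\ell+2)$ of $h_0$.

We now make the following independent hidden choices: distributions $p_1,\dots,p_k$ from the prior of Lemma 7, a uniform sign $s$, and a uniform forward leaf in each maze, called its *exit*. The path from the forward root to the exit is the *trail*, and the other forward nodes are *decoys*. The first block is *active*, and so is any block or final pair attached to an exit of an active block. Everything else is *inactive*. Each forward node $v$ also gets an independent *offset* $\zeta_v$, uniform on $[0,\gamma/2]$ for a trail node and on $[5u,101u]$ for a decoy.

An instance consists of independent tokens $z_j\sim p_j$, for $j=1,\dots,k$, and an independent uniform *coin* in $[0,1]$ for each node. It also carries a copy of $s$, the exits and the offsets, so that the hypotheses are fixed functions and only $\mathcal D$ is random. The label is always 0. The hypothesis at $v$ predicts 1, and so errs, exactly when its coin is at most the number $f_v$ defined next. Thus $\mathrm{err}(v)=\mathbf E_{\mathcal D}f_v$.

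Let $H_j=1/2-70u(j-1)$. For a cube vertex $x$ in an active block of level $j$, and for the nodes of its maze, we set:

| node $v$ | $f_v$ |
|---|---|
| the vertex $x$ | $H_j-(u/L)\langle x,e(z_j)\rangle$ |
| return node at depth $t$ | $H_j+3u+\gamma t$ |
| decoy | $H_j+\zeta_v$ |
| trail node at depth $t$ | $H_j+18u-40(u/L)\langle x,e(z_j)\rangle-\gamma t+\zeta_v$ |

Let $\Phi:\{0,\pm1\}^k\to[-1,1]$ be the expected majority vote of its arguments after zeros are replaced by independent fair signs. This is an odd function. For an active final pair reached through the mazes of $x_1,\dots,x_k$, we set
$$f_{v^\sigma}=H_{k+1}+\frac{\sigma s}8\,\Phi\big(\langle x_1,b(z_1)\rangle,\dots,\langle x_k,b(z_k)\rangle\big).\tag{6}$$
For an inactive node we set $f_v=0.7+\gamma\,\mathrm{dist}(h_0,v)$.

Since $uk\le1/320$ and $u=o(1)$, we have $f_v\in[0.15,0.63]$ at active nodes and $f_v\in[0.7,0.72]$ at inactive ones. We write $g_j,\hat g_j,K_j,B_j$ for the objects of Lemma 7 that belong to level $j$.

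**Lemma 8** *If $L\le\|g_j\|_1\le2L$ for all $j$, then every $\epsilon$-local minimum belongs to an active final pair.*

**Proof:** For every other node we find a neighbor whose error is lower by at least $\gamma/2=2\epsilon$. For an inactive node, take a neighbor closer to $h_0$.

Consider now a cube vertex $x$ in an active block of level $j$, together with its maze. Put $y=\langle x,g_j\rangle/L\in[-2,2]$, so that $\mathrm{err}(x)=H_j-uy$.

- For a return node take its parent, or $x$ if it is the root.
- For a decoy take the corresponding return node, whose error is at most $H_j+4u$.
- For a trail node other than the exit, take the next node of the trail.
- The exit has error at least $H_j-63u$. It has a neighbor, in the next block or final pair, with error at most $H_j-68u$.
- For $x$ with $y\ge1/2$, take the forward root. Its error minus that of $x$ is at most $18u-39uy+\gamma/2\le-u$.
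- For $x$ with $y<1/2$, we have $\|g_j\|_1-\langle x,g_j\rangle>L/2$. Giving one of the $\ell$ groups the signs of $g_j$ therefore raises $y$ by more than $1/(2\ell)$. This lowers the error by more than $\gamma/2$. ■

### 3.3 WHAT THE ALGORITHM CAN SEE

We may fix the random bits of the algorithm. We may also assume that it queries its own output, for a total of at most $2N$ queries. Call the maze of a vertex $x$ at level $j$ *closed* if $\langle x,\hat g_j\rangle\le L/4$. In a closed maze, the trail is lost among the decoys.

**Lemma 9** *Fix $s$, the distributions $p_j$, and the tokens of the training set, and suppose that $\|\hat g_j\|_1\le2L$ for all $j$. The probability that the algorithm queries a node beyond the exit of a closed active maze is $o(1)$.*

**Proof:** Let $Y_v=m\,\widehat{\mathrm{err}}(v)$. Given the exits, the counts $Y_v$ are independent, because each node has its own offset and coins.

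We first compare a trail node with a decoy in a closed active maze of level $j$. Call an integer $J$ *typical* if $J/m\in[H_j+6u,H_j+100u]$. Since $\langle x,\hat g_j\rangle/L\in[-2,1/4]$, the expected training error of a trail node, given its offset, lies in $[H_j+7u,H_j+99u]$. By Hoeffding's inequality its count is typical except with probability $2e^{-2mu^2}\le2e^{-2n}$.

Let $J$ be typical. The count of a decoy is binomial, with a parameter uniform on an interval $I$ of length $96u$. Hence
$$\mathbf P[Y_v=J]=\frac{\mathbf P[\mathrm{Beta}(J+1,m-J+1)\in I]}{96u(m+1)}\ge\frac1{400um}.$$
For the inequality, note that $I$ contains all points within $u$ of $J/m$, while the mean squared distance of the Beta variable from $J/m$ is at most $1/m\le u^2/2$.

The count of a trail node, given its offset $\zeta$, is a sum of independent Bernoulli variables $X_1,\dots,X_m$ whose means each have derivative 1 in $\zeta$. Therefore
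$$\frac{\partial}{\partial\zeta}\mathbf P_\zeta[Y_v>J]=\sum_i\mathbf P_\zeta[Y_v-X_i=J]\ge\sum_i\mathbf P_\zeta[Y_v=J,\,X_i=0]=(m-J)\,\mathbf P_\zeta[Y_v=J].$$
Integrating over $\zeta\in[0,\gamma/2]$ and using $J\le3m/4$ gives $\mathbf P[Y_v=J]\le8/(\gamma m)$. So a typical count is at most $\Lambda=3200\ell$ times as likely at a trail node as at a decoy.

Now fix one closed maze, and fix the exits of all other mazes in a way that makes it active. Let $R$ consist of its nodes and all nodes beyond its leaves. Let $P_w$ be the law of all the counts when its exit is $w$. Let $P_0$ be their law when all its forward nodes are decoys and everything beyond its leaves is inactive. These product laws differ only at the $\ell+1$ trail nodes and beyond $w$.

Let $E$ be the event that the algorithm queries a node of $R$, and let $E_w\subseteq E$ be the event that it queries a node beyond $w$. The event $E$ is determined by the counts outside $R$. It therefore has the same probability under all these laws, and it is independent of the trail counts. The event $E_w$ is determined by the counts that are not beyond $w$. Separating the case in which all trail counts are typical, we get
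$$P_w(E_w)\le\Lambda^{\ell+1}P_0(E_w)+2(\ell+1)e^{-2n}P_0(E).$$
At most $2N$ of the events $E_w$ occur in any run, so $\sum_wP_0(E_w)\le2N\,P_0(E)$. Averaging over the uniform exit, the probability of getting beyond it is at most
$$\left(\frac{2N\Lambda^{\ell+1}}{(d-3)^\ell}+2(\ell+1)e^{-2n}\right)P_0(E)\le\left(2N^{(3-A)/2}+2N^{1-A}\right)P_0(E).$$
Here we used $\Lambda\le\sqrt d/2$, $\;d-3\ge d/2$, $\;d^\ell\ge N^A$, and Equation (4).

Finally, average over the other exits and sum over the closed mazes. A query lies in the set $R$ of at most $k$ mazes, so the probabilities of the events $E$ add up to at most $2Nk\le2N^2$. The total is $o(1)$ when $A\ge8$. ■

**Proof of Theorem 6:** Since $k\le1/\epsilon$, claim 2 of Lemma 7 holds at all levels with probability $1-o(1)$. By Lemma 9, with probability $1-o(1)$ the algorithm also passes no closed active maze. We show that on these two events it can succeed only by guessing $s$.

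Suppose its output is an $\epsilon$-local minimum. By Lemma 8, the output belongs to an active final pair. Let $x_1,\dots,x_k$ be the vertices whose mazes lead to that pair. None of these mazes is closed, so $\langle x_j,g_j\rangle\ge L/4-L/10\ge L/8$ for all $j$. By claim 1 of Lemma 7,
$$\mathbf E_{\mathcal D}\langle x_j,b(z_j)\rangle\le-\frac{\kappa L}8\le-\theta,\qquad\text{where }\theta=\frac n{64mL}\ge\frac{c\ln d}{m\epsilon}.$$
After zeros are replaced by fair signs, the arguments of $\Phi$ in Equation (6) are independent signs with means at most $-\theta$. The expected majority of $k$ independent signs increases with each of their means. When all the means equal $t$, it is zero at $t=0$ and has derivative
$$k\binom{k-1}{(k-1)/2}2^{1-k}(1-t^2)^{(k-1)/2}\ge c\sqrt k\qquad\text{for }|t|\le k^{-1/2}.$$
It follows that
$$\mathrm{err}(v^{-s})-\mathrm{err}(v^s)\ge c\min(1,\theta\sqrt k).$$
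By Equation (5) and the upper bound on $m$, we have $\theta\sqrt k\ge c\epsilon/(c_1\sqrt A)$. For small enough $c_1$ the difference exceeds $\epsilon$. The output must therefore be $v^s$.

It remains to show that $s$ cannot be guessed. Given the hidden choices and the tokens, the counts $Y_v$ are independent sums of Bernoulli variables. Outside the active final pairs, the law of each count is determined by the exits, the offsets and the cell counts $K_j$. In an active final pair, because $\Phi$ is odd, it is determined by the sequences $sB_1,\dots,sB_k$.

The entire table of training errors can thus be generated from $(K_j,sB_j)_{j\le k}$ and randomness independent of $s$ and of the tokens. The levels are independent. By claim 3 of Lemma 7, the laws of the table for $s=1$ and $s=-1$ are at total variation distance at most $k\cdot o(\epsilon)=o(1)$. Hence the algorithm outputs a final node with superscript $s$ with probability at most $1/2+o(1)$. ■

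## 4 CONCLUSIONS AND OPEN PROBLEMS

For algorithms guided by training errors, search and examples can be exchanged at a definite rate. In the range of Theorem 2, part 1, the best accuracy obtainable from $m$ examples and $N$ evaluations is of order $(\ln^3d/(m^2\ln N))^{1/5}$. The lower bound covers steepest descent, beam search with any tolerance, simulated annealing and random restarts alike.

The limit on $N$ restricts the algorithm only in Lemma 9. The sign $s$ stays hidden even from an algorithm that queries every node. What a large search gains is the ability to cross closed mazes, and so to descend without fitting the training set closely at each level.

The trade-off is not settled for all parameters. Our lower bound needs $d\ge\ln^2N$, and we do not know whether Equation (2) is tight for graphs of constant degree. For $N\ge(d/\epsilon)^9$ between $e^{1/\epsilon}$ and $d^{1/\epsilon}$, Equations (2) and (3) leave a gap of $O(\sqrt{\ln d})$.

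The lower bound also depends on encapsulation, since a held-out set could tell the two final nodes apart. It would be interesting to know how the trade-off changes when the oracle reports separate errors on a few folds of the training set.
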